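\documentclass[preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\nm}[1]{[\![#1]\!]}
\newcommand{\av}{\frac1N\sum_j}
\newcommand{\la}{\langle\lambda\rangle}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\ee}{\mathbf e}

\begin{document}
\title{Finite-size phase diffusion and its limits in deterministic spiking networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Activity equations for deterministic spiking networks come from a formal expansion in the inverse of the number of neurons $N$. It has not been known how long the expansion stays accurate, or whether finite-size fluctuations damp the marginal modes of the asynchronous state, as Buice and Chow conjectured. We study both questions for globally coupled theta neurons with exponential synapses. All neurons fire, and their frequencies have a smooth, compactly supported density. For any linearly stable asynchronous state with independent initial phases, we prove that linear fluctuation theory predicts every spike time up to time $N/(\log N)^C$. On long intervals within this range, the spike times of a neuron diffuse with an explicit coefficient $D/N$. For weak coupling, $N^{-1/4}\le|\alpha|\le(\log N)^{-C}$, we prove that the diffusion stops before it damps the modes: from every initial state with bounded drive, a typical neuron in a typical network keeps its phase for much longer than $N/D$. Averaging over networks does damp the modes, with a Gaussian profile and, at fixed coupling, on the time scale $\sqrt N$.
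\end{abstract}
\maketitle

\section*{Introduction}

A neural population has too many cells to follow one at a time and too few for mean field theory to be exact. Its spikes add up to a signal that looks like noise even when every neuron is deterministic. Reduced descriptions treat this signal as a small perturbation of the mean field. However, a deterministic network receives no fresh randomness, and it keeps feeding on fluctuations that it has itself produced. One would like to know how long these fluctuations behave like noise, and whether they eventually erase the memory of the initial state.

The question first arose for coupled oscillators. Strogatz and Mirollo found that the incoherent state of the noiseless Kuramoto model has a continuum of marginal modes~\cite{SM}. Hildebrand, Buice and Chow computed the correlations of order $1/N$ around this state~\cite{HBC}. Buice and Chow then found in a one-loop calculation that these correlations make the phases diffuse, which damps the marginal modes at a rate of order $1/N$~\cite{BC07}. They extended the formalism to spiking neurons~\cite{BC13a} and used it to derive generalized activity equations for means and covariances~\cite{BC13}. There they conjectured that finite size stabilizes the asynchronous state of a spiking network as well. Klinshov and Kirillov later computed the shot noise spectrum of quadratic integrate-and-fire networks~\cite{KK22}. All of these calculations are formal. Simulations of the Kuramoto model also show that the fine arrangement of the frequencies matters at times of order $N$~\cite{CGP,KK26}.

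Rigorous results stop well short of such times. Gronwall estimates justify mean field theory for times of order $\log N$. Landau damping has been proved for the infinite Kuramoto model~\cite{FGG,Dietert}, but it uses smoothness in frequency that a finite population lacks. For Hamiltonian mean field systems, long-time stability~\cite{CR} and the correction of order $1/N$~\cite{DSR} have been established up to small powers of $N$. Bodineau and Le Bris reach times of order $N$ for a tagged particle in a gas whose other particles do not interact with each other~\cite{BLB}. We know of no comparable result for a deterministic spiking network.

Here we prove that the linear fluctuation theory of a theta neuron network holds up to time $N$ divided by a power of $\log N$. We assume that all neurons fire, that their frequency density is smooth and compactly supported, and that the network starts in a linearly stable asynchronous state. The coupling need not be small. This gives a derivation of finite-size phase diffusion. For coupling that vanishes at least like a negative power of $\log N$, and no faster than $N^{-1/4}$, we go past the predicted damping time and show that a given network is not damped. The average over networks is damped, but by a different mechanism. We do not settle the behavior at fixed coupling beyond time $N$.

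The idea is to measure the synaptic drive by the supremum of its Fourier transform over a window of length $T$. For shot noise this is of order $\sqrt{T/N}$, up to logarithms. It controls the phases in the Sobolev space $H^{1/2}$, and the phases in turn control the drive, with only logarithmic losses. We work directly with trajectories, so no moment hierarchy has to be closed.

\section*{Approach}

Consider the theta neurons~\cite{EK} and synaptic drive of~\cite{BC13},
\begin{equation}
\dot\theta_j=1-\cos\theta_j+(1+\cos\theta_j)(I_j+\alpha u),\qquad
\dot u=-\beta u+\frac\beta N\sum_{j=1}^N\nu_j .
\end{equation}
Here $\beta>0$, $\nu_j=\sum_{l\ge1}\delta(t-t_j^l)$, and $t^l_j$ is the $l$th time that $\theta_j$ crosses $\pi$. The voltage $V_j=\tan(\theta_j/2)$ obeys $\dot V_j=V_j^2+I_j+\alpha u$.

We specify the asynchronous state by its frequencies. Let $g$ be a $C^\infty$ probability density with compact support in $(0,\infty)$. Draw $\bar\omega_j$ independently from $g$, and set
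\[
\bar u=\frac1{2\pi}\int\omega g(\omega)\,d\omega,\qquad I_j=\frac{\bar\omega_j^2}4-\alpha\bar u .
\]
Define a continuous real phase $\phi_j$ by $V_j=-(\bar\omega_j/2)\cot(\phi_j/2)$. When $u=\bar u$, it rotates at the speed $\bar\omega_j$. In the \emph{asynchronous ensemble}, $u(0)=\bar u$ and the initial phases $\vartheta_j=\phi_j(0)$ are uniform on $[0,2\pi)$, independently of each other and of the currents.

The susceptibility and dispersion function of this state are
\begin{equation}
\chi(z)=\frac\alpha\pi\int\frac{\omega g(\omega)}{z^2+\omega^2}\,d\omega,\qquad
\Lambda(z)=1-\frac{\beta\chi(z)}{z+\beta}.
\end{equation}
Since $\chi$ is the Laplace transform of the rapidly decaying function $(\alpha/\pi)\int g(\omega)\sin\omega t\,d\omega$, both extend smoothly to the imaginary axis. We call the state \emph{linearly stable} if $\Lambda\ne0$ on $\operatorname{Re}z\ge0$. This holds for all small $\alpha$. Throughout, $\alpha$ lies in a fixed compact set of linearly stable couplings. It may depend on $N$, subject to $|\alpha|\ge N^{-1/4}$.

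Write $L=\log N$. An event holds \emph{with high probability} if it fails with probability at most $Ce^{-L^2/C}$. A finite network has its own mean drive $u_N$, the solution nearest to $\bar u$ of
\begin{equation}\label{un}
u_N=\av r_j,\qquad r_j=\frac{\omega_j}{2\pi},\qquad \omega_j=\sqrt{\bar\omega_j^2+4\alpha(u_N-\bar u)} .
\end{equation}
The derivative of the limiting equation at $\bar u$ is $\Lambda(0)\neq0$. Hoeffding's inequality and a Taylor expansion therefore show that, with high probability, $u_N$ exists and
\begin{equation}\label{un2}
u_N-\bar u=\frac1{2\pi\Lambda(0)}\av(\bar\omega_j-2\pi\bar u)+O(L^2/N)=O(LN^{-1/2}).
\end{equation}

Under the constant drive $u_N$, a neuron with initial phase $\vartheta_j$ has phase $y_j^0=\vartheta_j+\omega_jt$, spike times $s_j^l=(2\pi l-\vartheta_j)/\omega_j$, and spike train $\nu_j^0$. Linear fluctuation theory, on which the covariance equations of~\cite{BC13} rest, passes these free trains through the mean field response. It approximates $v=u-u_N$ by
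\begin{equation}
v_{\rm lin}=\av K*(\nu_j^0-r_j),\qquad \hat K(z)=\frac\beta{(z+\beta)\Lambda(z)} .
\end{equation}
Hats denote Laplace transforms, and convolutions are over $[0,t]$. All derivatives of $\hat K-\beta/(z+\beta)$ are integrable on the imaginary axis, so $|K(t)|\le C(1+t)^{-3}$. We also use the filtered drives $W=e^{-t}*v$ and $W_{\rm lin}=e^{-t}*v_{\rm lin}$.

In the following theorems, $c$ is a sufficiently large absolute constant and $N$ is large.

\begin{theorem}[Linear theory]\label{t1}
Let $2\le T\le N/L^{4c}$. In the asynchronous ensemble, with high probability, all spikes with $s_j^l\le T$ satisfy $|t_j^l-s_j^l|\le L^c|\alpha|\sqrt{T/N}$ and
\[
\left|t_j^l-s_j^l+\frac{2\alpha}{\omega_j^2}\int_0^{s_j^l}(1-\cos y_j^0)\,v_{\rm lin}\,dt\right|
\le L^c\left(\frac{\alpha^2T}N+\frac{|\alpha|}{\sqrt N}\right).
\]
Moreover, $\left|\int_0^te^{-i\lambda s}(W-W_{\rm lin})\,ds\right|\le L^c(|\alpha|T/N+N^{-1/2})$ for all $t\le T$ and all real $\lambda$.
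\end{theorem}

\begin{theorem}[Phase diffusion]\label{t2}
In the asynchronous ensemble, fix $\bar\omega_1=\omega$ with $g(\omega)>0$, and let $L^{4c}\le T\le N/L^{4c}$. Put
\[
D=\frac{\alpha^2\beta^2}{2\pi(\beta^2+\omega^2)|\Lambda(i\omega)|^2}\sum_{k\ge1}\frac{g(\omega/k)}{k^3}.
\]
Conditionally on the currents, the finite-dimensional distributions of
\[
\sqrt{\frac N{2DT}}\;\omega\,(t_1^l-s_1^l),\qquad l=\lceil r_1Ts\rceil,\quad 0<s<1,
\]
converge in probability to those of a standard Brownian motion in $s$.
\end{theorem}

The sum over $k$ comes from the shot noise spectrum found in~\cite{KK22}.

The marginal modes record that a neuron remembers its phase. In mean field theory,
\[
G_k(t)=\mathbb E\,e^{ik(\phi_1(t)-\phi_1(0))}
\]
has modulus one for all time when $\bar\omega_1$ is given. The conjecture of~\cite{BC13} is stated informally. Following~\cite{BC07}, we take stabilization to mean decay of $G_k$ for $k\ne0$. If the diffusion of Theorem~\ref{t2} continued, it would give $|G_k|\approx e^{-k^2Dt/N}$ in a given network, with a damping time of order $N/\alpha^2$. At weak coupling this is false.

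\begin{theorem}[Persistence of phase memory]\label{t3}
Let $N^{-1/4}\le|\alpha|\le L^{-60c}$ and fix $u_{\max}$. With probability tending to one over the currents, there is a number $\Omega$, depending only on the currents, such that
\[
|\phi_1(t)-\phi_1(0)-\Omega t|\le L^c\left(|\alpha|^{3/5}+|\alpha|^{11/5}\frac tN\right)
\]
for all initial phases, all $u(0)\in[0,u_{\max}]$ and all $t\ge0$. Hence, for these currents, any distribution of such initial states and fixed $k$, we have $|G_k(t)|\to1$ uniformly for $t\le|\alpha|^{-1/6}N/\alpha^2$.
\end{theorem}

The activity equations of~\cite{BC13} average over parameters as well as initial conditions. That average does decay.

\begin{theorem}[Ensemble damping]\label{t4}
Fix $k$ and $\bar\omega_1=\omega\in\operatorname{supp}g$. Average over the asynchronous ensemble and over the other currents. Then, uniformly for $0\le t\le N/L^{4c}$,
\[
G_k(t)=\exp\left(ik\omega t-\frac{k^2\alpha^2\operatorname{Var}(g)}{2\pi^2\omega^2\Lambda(0)^2}\,\frac{t^2}N\right)+o(1).
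\]
\end{theorem}

\subsection*{Formalism}

Constants $C$ depend only on $g$, $\beta$, the set of couplings and the bound on $u(0)$. We write $a\prec b$, or $a=O_\prec(b)$, if $|a|\le CL^{c'}b$ with an absolute exponent $c'$. We set $\langle x\rangle=1+|x|$.

The drive is bounded for all time. Indeed, while $u\le U$, interspike intervals are at least $d=\pi(\max|I_j|+|\alpha|U)^{-1/2}$, so that $0\le u\le u(0)+\beta+1/d\le C+C\sqrt U$. Thus $v$, $W$ and $\dot W=v-W$ are bounded.

The drive has jumps, so we absorb its roughest part into the voltage. This is the quasi-derivative substitution used for Sturm--Liouville operators with singular potentials~\cite{SS}. Define $y_j$ by $V_j-\alpha W=-(\omega_j/2)\cot(y_j/2)$. Then
\begin{gather}
\dot y_j=\omega_j+\Delta_j(y_j)W+\Gamma_j(y_j)W^2,\label{ode}\\
\Delta_j(y)=\frac{2\alpha}{\omega_j}(1-\cos y)-2\alpha\sin y,\qquad
\Gamma_j(y)=\frac{2\alpha^2}{\omega_j}(1-\cos y).\nonumber
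\end{gather}
The neuron fires exactly when $y_j\in2\pi\mathbb Z$, and there $\dot y_j=\omega_j$. Also
\begin{equation}\label{phiy}
|\phi_j-y_j|\le C|\alpha|(|W|+|u_N-\bar u|).
\end{equation}
Let $\Delta_{jm}$ and $\Gamma_{jm}$, $|m|\le1$, be the Fourier coefficients of $\Delta_j$ and $\Gamma_j$. The spikes determine $W$ through
\begin{equation}\label{filter}
\hat W=\frac{W(0)}{z+1}+\hat\kappa(z)\left(\frac{v(0)}\beta+\av\Big(\hat\nu_j-\frac{r_j}z\Big)\right),\qquad
\hat\kappa(z)=\frac\beta{(z+1)(z+\beta)} .
\end{equation}
We allow $W(0)\neq0$ so that the system can be restarted at a later time.

Fix a horizon $2\le T\le N^2$. From now on $z=1/T+i\lambda$, and
\begin{gather*}
\varepsilon=\sqrt{T/N}+T/N,\qquad \mu=1+T/N,\qquad \zeta(t)=e^{-|t|/T},\\
\rho(x)=\frac1{|x|+1/T},\qquad \rho_j(x)=\sum_{0<|k|\le N^{20}}\rho(x-k\omega_j).
\end{gather*}
Let $\chi_N$ be $\chi$ with $g$ replaced by the empirical distribution of the $\omega_j$.

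\begin{lemma}\label{l1}
With high probability, uniformly in real $x$ and $\lambda$,
\[
\av\rho_j(x)\prec\mu,\qquad \chi_N(z)-\chi(z)\prec|\alpha|\varepsilon .
\]
\end{lemma}

\begin{proof}
First replace $u_N$ by a fixed number within $CLN^{-1/2}$ of $\bar u$, so that the $\omega_j$ are independent. Then $\rho_j\le C(T+L)$ and $\mathbb E\rho_j\le\sum_kCL/|k|\le CL^2$. The summands of $\chi_N/\alpha$ have modulus and variance at most $CT$. Their mean is $\chi/\alpha+O(LN^{-1/2})$, because the density of $\omega_j$ depends smoothly on the drive. Bernstein's inequality gives both bounds with high probability.

All these quantities have Lipschitz constants polynomial in $N$ as functions of $x$, $\lambda$ and the drive. The bounds are trivial for $|x|,|\lambda|>N^{21}$. A union bound over a fine grid and (\ref{un2}) finish the proof.
\end{proof}

Fixing $\bar\omega_1$ changes one term in each sum and does not affect (\ref{un2}) or Lemma~\ref{l1}.

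We need one norm for drives and one for phases. With $\mathcal F$ the Fourier transform, set
\begin{gather*}
\nm f=\sup_\lambda|\hat f(z)|+N^{-5}\|\zeta f\|_2,\\
\|F\|_H^2=\int\frac{|\mathcal FF(\xi)|^2}{\rho(\xi)}\,d\xi,\qquad
\|G\|_*=\|\zeta G\|_H+\|G\|_\infty .
\end{gather*}
Here $f$ is supported in $[0,\infty)$. Its norm is unchanged by multiplication with $e^{ixt}$. By Plancherel's theorem,
\begin{equation}\label{gag}
\|F\|_H^2\asymp\iint\frac{|F(t)-F(s)|^2}{|t-s|^2}\,dt\,ds+\frac{\|F\|_2^2}T,\qquad
\|\zeta e^{ixt}\|_H^2\le\frac{CT}{\rho(x)} .
\end{equation}
In particular $\|1\|_*\le C$.

\begin{lemma}\label{l2}
(i) For $t\le T$, we have $\int_0^tf\prec\nm f$ and $\nm{f1_{[0,t]}}\prec\nm f$.

(ii) If $w$ is supported in $[0,T]$, then
\[
\sup_\lambda|\widehat{wG}(z)|\prec\nm w\,\|\zeta G\|_H,\qquad \nm{wG}\prec\nm w\,\|G\|_*,\qquad
\Big\|\int_0^tw\Big\|_*\prec\nm w .
\]

(iii) If $F(0)=0$ and $F$ has Lipschitz constant $\ell$ on an interval containing $0$ and the range of $\psi$, then $\|F(\psi)\|_*\le C\ell\|\psi\|_*$.
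\end{lemma}

\begin{proof}
(i) The functions $1_{[0,t]}$ and $1_{[0,t]}/\zeta$ have Fourier transforms bounded by $C\rho$. Pair them with $\zeta f$ or its modulations by Parseval's identity. Use $\int_{|\xi|\le N^{10}}\rho\le CL$ at low frequencies and the Cauchy--Schwarz inequality elsewhere.

(ii) By (i), $\mathcal Fw\prec\nm w$. The same splitting gives $\int\rho(\xi-x)|\mathcal Fw(\xi)|^2d\xi\prec\nm w^2$ for all $x$. Parseval and Cauchy--Schwarz give the first bound, and the second follows. The third follows from (i), the same splitting, and the fact that the primitive has Laplace transform $\hat w/z$.

(iii) If $\zeta(t)\le\zeta(s)$, the difference of $\zeta F(\psi)$ between $t$ and $s$ is at most
\[
\ell|\zeta\psi(t)-\zeta\psi(s)|+2\ell|\zeta\psi(s)|\min(1,|t-s|/T).
\]
Insert this in (\ref{gag}).
\end{proof}

Put $\psi_j=y_j-y_j^0$, extended by the constant $\psi_j(0)$ to $t<0$. We treat two cases together.
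\begin{itemize}
\item[(a)] $T\le N$, and the network starts in the asynchronous ensemble. Then $W(0)=0$, $v(0)\prec N^{-1/2}$ and $\psi_j(0)\prec|\alpha|N^{-1/2}$.
\item[(b)] $T\ge N$, and the initial state is arbitrary with $|W(0)|,|v(0)|\le C$. We set $\vartheta_j=y_j(0)\in[0,2\pi)$, so that $\psi_j(0)=0$.
\end{itemize}

\begin{proposition}
There is an absolute constant $c_0$ such that if $|\alpha|\varepsilon\le L^{-c_0}$, then with high probability
\[
\nm{W1_{[0,T]}}+\|W1_{[0,T]}\|_2\prec\varepsilon,\qquad \max_j\sup_{t\le T}|\psi_j(t)|\prec|\alpha|\varepsilon .
\]
In case (b) the event depends only on the currents, and the bounds hold for all initial states at once.
\end{proposition}

\begin{proof}
Fix $t_1\le T$ and let $w=W1_{[0,t_1]}$. Replace $W$ by $w$ in (\ref{ode}), so that the neurons rotate freely after $t_1$. Let $W^\sharp$ be the output (\ref{filter}) of the resulting spikes. It equals $W$ on $[0,t_1]$. Let $W^{(0)}$ be the output of the free trains $\nu_j^0$, with the same $W(0)$ and $v(0)$. Set
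\[
A=\nm w,\qquad B=\|w\|_2,\qquad X=\varepsilon+A+B .
\]
We first assume $|\alpha|X\le L^{-c_1}$ for a large absolute $c_1$. In particular $|\alpha|\mu\le C$. Errors of size $O(N^{-2})$ will be dropped, since $|\alpha|X^2\ge N^{-5/4}$.

\emph{Step 1: the phases.} Since $w$ is bounded, $\nm{\Gamma_j(y_j)w^2}\le C\alpha^2X^2$. Write $e^{imy_j}=e^{imy_j^0}e^{im\psi_j}$. Lemma~\ref{l2} gives
\[
\nm{\dot\psi_j}\prec|\alpha|A(1+\|\psi_j\|_*)+\alpha^2X^2,\qquad
\|\psi_j\|_*\prec|\psi_j(0)|+\nm{\dot\psi_j}.
\]
The norm $\|\psi_j\|_*$ is finite, so it can be absorbed. Thus
\begin{equation}\label{P}
P:=\max_j\big(\|\psi_j\|_*+\nm{\dot\psi_j}\big)\prec|\alpha|(\varepsilon+A+|\alpha|X^2)\prec|\alpha|X .
\end{equation}

\emph{Step 2: the spike trains.} Let $q_j$ be the $2\pi$-periodic function with
\[
q_j(y)=\frac{e^{zy/\omega_j}}{e^{2\pi z/\omega_j}-1}\quad(0\le y<2\pi),
\]
and write $q_j'=zq_j/\omega_j$. The function $q_j$ drops by one at each spike. Differentiating $e^{-zt}q_j(y_j(t))$ gives the exact identities
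\begin{equation}\label{id}
\hat\nu_j=q_j(y_j(0))+\int_0^\infty e^{-zt}q_j'(y_j)\dot\psi_j\,dt,\qquad \hat\nu_j^0=q_j(\vartheta_j).
\end{equation}
The Fourier coefficients of $q_j$ are $r_j/(z-ik\omega_j)$. Its denominator has modulus at least $(1/T+\operatorname{dist}(\lambda,\omega_j\mathbb Z))/C$. If the multiple of $\omega_j$ nearest to $\lambda$ is zero, then $q_j'$ is bounded. Hence, for $|\lambda|\le N^{10}$,
\begin{equation}\label{q}
|q_j'|\le C\la\rho_j(\lambda),\qquad |q_j-r_j/z|\le C\rho_j(\lambda).
\end{equation}

Define the error $E$ of linear theory by
\[
\hat E=\hat W^\sharp-\hat W^{(0)}-(1-\Lambda)\hat w .
\]
The functions $E$ and $W^{(0)}$ are bounded, because $1-\Lambda$ is the transform of an integrable kernel. So the $L^2$ parts of $\nm E$ and $\nm{W^{(0)}}$ are negligible. The transforms of $E$ and of the spike trains have Lipschitz constant $CT^2$ in $\lambda$. For $|\lambda|>N^{10}$, the trivial bounds $|\hat\nu_j|,|\hat\nu_j^0|,|\hat w|\le CT$ suffice. We may therefore restrict $\lambda$ to a grid of mesh $N^{-10}$ in $[-N^{10},N^{10}]$, over which union bounds are harmless.

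We have $\av(q_j(\vartheta_j)-r_j/z)\prec\varepsilon$. In case (b) this follows from (\ref{q}), Lemma~\ref{l1} and $\mu\le\varepsilon$. In case (a) the terms are independent and centered given the currents, and Hoeffding's inequality applies with $N^{-2}\sum_j\rho_j^2\prec T/N$. Consequently
\begin{equation}\label{free}
\nm{W^{(0)}}+\|\zeta W^{(0)}\|_2\prec\varepsilon,\qquad\text{and in case (a)}\quad\int|\hat W^{(0)}|\,d\lambda\prec\varepsilon .
\end{equation}

\emph{Step 3: the error.} We claim that
\begin{equation}\label{E}
\nm E\prec|\alpha|(X^2+N^{-1/2}).
\end{equation}
We estimate $\av(\hat\nu_j-\hat\nu_j^0)$ from (\ref{id}). Since $|\hat\kappa|\le C\la^{-2}$, we can afford a factor $\la^2$. By (\ref{q}), the initial terms contribute $O_\prec(\la|\alpha|N^{-1/2})$ in case (a) and nothing in case (b). The part $\Gamma_jw^2$ of $\dot\psi_j$ contributes $O_\prec(\la\mu\alpha^2X^2)$.

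For the part $\Delta_jw$, expand $q_j'\Delta_j=\sum_kc_{jk}e^{iky}$, where
\[
c_{jk}=\sum_{|m|\le1}c_{jkm},\qquad c_{jkm}=\frac{z\Delta_{jm}}{2\pi(z-i(k-m)\omega_j)} .
\]
Because $\sum_m\Delta_{jm}=\Delta_j(0)=0$, we have $|c_{jk}|\le C|\alpha|\la k^{-2}$ for $|k|>k_\lambda$, where $k_\lambda$ is a large constant times $\la$. The harmonics $|k|>N^{20}$ are thus negligible. For the others, Lemma~\ref{l1} gives
\begin{equation}\label{csum}
\av\sum_{|k|\le N^{20}}\langle k\rangle|c_{jk}|\prec\la^2|\alpha|\mu .
\end{equation}
Lemma~\ref{l2} gives $\nm{w(e^{ik\psi_j}-1)}\prec|k|AP$, and so
\begin{equation}\label{nonlin}
\av\int e^{-zt}(q_j'\Delta_j)(y_j)\,w\,dt
=\av\sum_kc_{jk}\int e^{-zt+iky_j^0}w\,dt+O_\prec(\la^2\mu\alpha^2X^2).
\end{equation}

Here $\Delta_{j0}=2\alpha/\omega_j$ and $\Delta_{j,\pm1}=-(\alpha/\omega_j)(1\mp i\omega_j)$, which give $\av c_{j0}=(1+z)\chi_N(z)$. After multiplication by $\hat\kappa$, the term $k=0$ is therefore $(1-\Lambda)\hat w+O_\prec(|\alpha|\varepsilon A)$. It remains to bound the terms $k\ne0$ by $O_\prec(\la^2|\alpha|\varepsilon A)$. In case (b) this follows from (\ref{csum}).

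In case (a) we use the random phases. Pinelis' inequality~\cite{Pinelis} states that independent centered vectors $\xi_j$ in a separable Hilbert space, with $\|\xi_j\|\le a_j$, satisfy $\mathbb P(\|\sum\xi_j\|\ge s)\le2\exp(-s^2/(2\sum a_j^2))$. Suppose that $0<|k|\le N^{20}$, that $x$ is real, and that the numbers $b_j$ depend only on the currents and obey $|b_j|\le\rho(k\omega_j-x)$. By (\ref{gag}) and Lemma~\ref{l1}, with high probability,
\[
\Big\|\zeta\av b_je^{iky_j^0-ixt}\Big\|_H\prec\Big(\frac T{N^2}\sum_j\rho(k\omega_j-x)\Big)^{1/2}\prec\varepsilon .
\]
This event does not involve $w$. On it, Lemma~\ref{l2}(ii) gives $\av b_j\int e^{-zt+iky_j^0}w\,dt\prec\varepsilon A$, however $w$ depends on the phases.

For $0<|k|\le k_\lambda$, apply this with $b_j=c_{jkm}/(C|\alpha|\la)$. Take $x=k\lambda/(k-m)$ if $k\ne m$, and $x=0$ if $k=m$. For $|k|>k_\lambda$, apply it with $b_j=kc_{jk}/(C|\alpha|\la)$ and $x=0$. The sum over $k$ is $O_\prec(|\alpha|\la(k_\lambda+L)\varepsilon A)$. This proves (\ref{E}).

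\emph{Step 4: the mean square.} Write $\delta_jF=F(y_j)-F(y_j^0)$. For $|b_j|\le C$ and $0<|k|\le N^{20}$, we have the following inequality of large sieve type~\cite{Mont}:
\begin{equation}\label{sieve}
\Big\|\zeta\av b_j\,\delta_je^{iky}\Big\|_2\prec\sqrt\mu\,|k|P .
\end{equation}
To see it, put $F_j=\zeta(e^{ik\psi_j}-1)$. By Cauchy--Schwarz, the squared modulus of the Fourier transform at $\xi$ is at most
\[
C\Big(\av\rho(\xi-k\omega_j)\Big)\Big(\av\frac{|\mathcal FF_j(\xi-k\omega_j)|^2}{\rho(\xi-k\omega_j)}\Big).
\]
Now integrate and use Lemmas~\ref{l1} and~\ref{l2}(iii).

The spike count is $n_j=\lfloor y_j/2\pi\rfloor=y_j/2\pi-1/2+\mathsf s(y_j)$, with the sawtooth $\mathsf s(y)=\sum_{k\ne0}e^{iky}/(2\pi ik)$. Write $\mathsf s=\mathsf s_1+h'$, where $\mathsf s_1$ contains the harmonics $|k|\le k_1$ and $h$ has Fourier coefficients $O(k^{-2})$. If $n_j^0$ counts the free spikes, then
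\[
n_j-n_j^0=\frac{\psi_j}{2\pi}+\delta_j\mathsf s_1+\frac1{\omega_j}\frac d{dt}\delta_jh-\frac1{\omega_j}h'(y_j)\dot\psi_j .
\]
The transform of $W^\sharp-W^{(0)}$ is $z\hat\kappa$ times that of the average of this expression. The multipliers $z\hat\kappa$ and $z^2\hat\kappa$ are bounded, while $\hat\kappa$ and $z\hat\kappa$ are square integrable.

For the first term use $|z\hat\psi_j|\le P$. For the second and third use (\ref{sieve}) and $|\delta_jh(0)|\le CP$. For the last, summation by parts gives $|h'(y)|\le C/(k_1|\sin(y/2)|)$, while (\ref{ode}) gives $|\dot\psi_j|\le C|\alpha w\sin(y_j/2)|$. Therefore
\begin{equation}\label{L2}
\|\zeta(W^\sharp-W^{(0)})\|_2\le C|\alpha|B/k_1+O_\prec(k_1\sqrt\mu\,P).
\end{equation}
Since $B\le e\|\zeta W^\sharp\|_2$, a large constant $k_1$ lets us absorb the first term. With (\ref{P}) and (\ref{free}), this gives $B\prec\varepsilon+A+|\alpha|X^2$.

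\emph{Step 5: closure.} On $[0,t_1]$, the definition of $E$ is a linear Volterra equation for $W$. By uniqueness,
\begin{equation}\label{volt}
W\text{ agrees on }[0,t_1]\text{ with the function whose transform is }(\hat W^{(0)}+\hat E)/\Lambda .
\end{equation}
Linear stability makes $1/\Lambda$ bounded. So Lemma~\ref{l2}(i), (\ref{free}) and (\ref{E}) give $A\prec\varepsilon+|\alpha|X^2$.

We have shown that $X\le L^{c_2}(\varepsilon+|\alpha|X^2)$, with $c_2$ absolute, whenever $|\alpha|X\le L^{-c_1}$. The events used do not depend on $t_1$. The quantity $X$ is continuous in $t_1$ and equals $\varepsilon$ at $t_1=0$. If $c_0$ is large, it can never reach $3L^{c_2}\varepsilon$. The bound on the phases follows from (\ref{P}).
\end{proof}

Below we use the estimates of this proof with $t_1=T$, $X\prec\varepsilon$ and $P\prec|\alpha|\varepsilon$.

\subsection*{Fluctuations at Stable Coupling}

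\begin{proof}[Proof of Theorem~\ref{t1}]
Apply case (a) with the horizon $2T$. We have $\hat W_{\rm lin}=(\hat W^{(0)}-\hat\kappa v(0)/\beta)/\Lambda$. Equations (\ref{E}) and (\ref{volt}) then give
\[
\nm{(W-W_{\rm lin})1_{[0,2T]}}\prec|\alpha|\varepsilon^2+N^{-1/2}.
\]
By Lemma~\ref{l2}(i), this proves the last assertion. Together with (\ref{ode}) and Lemma~\ref{l2}, it also gives
\[
\psi_j(t)=\Psi_j(t)+O_\prec(\alpha^2\varepsilon^2+|\alpha|N^{-1/2}),\qquad
\Psi_j(t)=\int_0^t\Delta_j(y_j^0)W_{\rm lin}\,ds .
\]
The spike times satisfy $\omega_j(t_j^l-s_j^l)=-\psi_j(t_j^l)\prec|\alpha|\varepsilon$. By (\ref{free}) and Fourier inversion, $W_{\rm lin}\prec\varepsilon$ on $[0,2T]$. Hence $\Psi_j(t_j^l)-\Psi_j(s_j^l)\prec\alpha^2\varepsilon^2$. Finally, $v_{\rm lin}=\dot W_{\rm lin}+W_{\rm lin}$, and integration by parts gives
\[
\Psi_j(s_j^l)=\frac{2\alpha}{\omega_j}\int_0^{s_j^l}(1-\cos y_j^0)\,v_{\rm lin}\,dt .
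\]
The boundary terms vanish because $W_{\rm lin}(0)=0$ and $\cos y_j^0(s_j^l)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
We have $D\asymp\alpha^2$, and the error in Theorem~\ref{t1} is $o(|\alpha|\sqrt{T/N})$. It suffices to study $(NT)^{-1/2}\sum_jZ_j$, where
\[
Z_j=-\frac{2\alpha}{\omega_1}\int_0^{s_1^l}(1-\cos y_1^0)\,K*(\nu_j^0-r_j)\,dt,\qquad s_1^l=Ts+O(1).
\]
Condition on the currents and on $\vartheta_1$. The $Z_j$ with $j\ge2$ are then independent and centered. For every $j$, $(NT)^{-1/2}|Z_j|\le C|\alpha|\sqrt{T/N}=o(\alpha)$. So the term $j=1$ is negligible and Lindeberg's condition holds.

Extend the free trains to negative times. This changes $K*(\nu_j^0-r_j)$ by $O((1+t)^{-2})$ and turns it into $r_j\sum_{k\ne0}\hat K(ik\omega_j)e^{iky_j^0}$. Only boundedly many harmonics, say $|k|\le k_0$, can resonate with $\omega_1$. Since $\hat K(ik\omega_j)=O(1/|k|)$,
\[
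Z_j=\frac{2\alpha r_j}{\omega_1}\operatorname{Re}\sum_{k=1}^{k_0}\hat K(ik\omega_j)\int_0^{Ts}e^{iky_j^0-iy_1^0}\,dt+O(\alpha).
\]
The remainders are independent and centered, so they contribute a variance $O(\alpha^2/T)$. The main terms give an increment of length $\tau$ in $s$ the variance
\[
\frac1N\sum_{j\ge2}\sum_{k=1}^{k_0}\frac{2\alpha^2r_j^2}{\omega_1^2}|\hat K(ik\omega_j)|^2\,
\frac{4\sin^2((k\omega_j-\omega_1)T\tau/2)}{T(k\omega_j-\omega_1)^2}.
\]
The last factor is a Fej\'er kernel of mass $2\pi\tau$ and height at most $T$. As in Lemma~\ref{l1}, Bernstein's inequality replaces the average over $j$ by an integral, uniformly in the drive, with error $O(\alpha^2L^2\sqrt{T/N})$. The integral is
\[
\sum_k\frac{\alpha^2}{2\pi^2k^2}|\hat K(i\omega)|^2\,2\pi\tau\,\frac{g(\omega/k)}k+o(\alpha^2)=2D\tau+o(\alpha^2).
\]
The variances of the increments determine all covariances, and Lindeberg's theorem applies.
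\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
Take $T=N/L^{4c}$. With high probability, $\sup_{t\le T}|\psi_1|$ and $\|w\|_2$ tend to zero. Since $\dot W$ is bounded, $W$ tends to zero uniformly on $[0,T]$. By (\ref{phiy}), (\ref{un}) and (\ref{un2}),
\[
\phi_1(t)-\phi_1(0)=\omega t+\frac{\alpha t}{\pi\omega\Lambda(0)N}\sum_{j\ge2}(\bar\omega_j-2\pi\bar u)+o(1).
\]
Put $x=k\alpha t/(\pi\omega\Lambda(0)N)$, which tends to zero uniformly. The characteristic function of the sum at $x$ is $\exp(-(N-1)x^2\operatorname{Var}(g)(1+O(x))/2)$. This differs from $\exp(-Nx^2\operatorname{Var}(g)/2)$ by $o(1)$, uniformly in $t$.
\end{proof}

\subsection*{Weak Coupling Beyond the Damping Time}

Case (b) needs no randomness in the phases, so it can be restarted indefinitely. We show that the mean frequency of neuron 1 over one window hardly depends on the state at the start of the window.

\begin{proof}[Proof of Theorem~\ref{t3}]
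Let $S=|\alpha|^{-2/5}$ and $T=NS$. Then $\varepsilon\asymp\mu\asymp S$, and case (b) applies.

\emph{Step 1: expansion to second order.} Let $w^{(0)}=W^{(0)}1_{[0,T]}$, and define
\[
\psi_j^{(1)}(t)=\int_0^t\Delta_j(y_j^0)w^{(0)}ds,\qquad
W^{(1)}=\av\dot\kappa*\frac{\psi_j^{(1)}\nu_j^0}{\omega_j}.
\]
Since $e^{-zt}q_j(y_j^0(t))=\sum_{s_j^l>t}e^{-zs_j^l}$, the transform of $W^{(1)}$ is $\hat\kappa\av\int e^{-zt}(q_j'\Delta_j)(y_j^0)w^{(0)}dt$.

By (\ref{E}) and (\ref{L2}), $\nm{w-w^{(0)}}+\|w-w^{(0)}\|_2\prec|\alpha|S^2$. Lemma~\ref{l2} then gives $\|\psi_j-\psi_j^{(1)}\|_*\prec\alpha^2S^2$. Equations (\ref{csum}) and (\ref{nonlin}), with the bound on the $\Gamma_jw^2$ term in Step 3 above, give
\[
\nm{W^\sharp-W^{(0)}-W^{(1)}}\prec\alpha^2S^3 .
\]
Lemma~\ref{l2}(iii) gives $\|e^{\pm i\psi_1}-1\mp i\psi_1\|_*\prec\alpha^2S^2$. Also, $\Gamma_1(y_1)w^2-\Gamma_1(y_1^0)(w^{(0)})^2$ has $L^1$ norm $O_\prec(|\alpha|^3S^3)$. Inserting these bounds in (\ref{ode}) shows that $\int_0^t(\dot\psi_1-Q)\prec|\alpha|^3S^3$ for $t\le T$, where
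\[
Q=\Delta_1(y_1^0)W^{(0)}+\Gamma_1(y_1^0)(W^{(0)})^2+\Delta_1'(y_1^0)\psi_1^{(1)}W^{(0)}+\Delta_1(y_1^0)W^{(1)} .
\]
Fix a smooth $b_0$ supported in $[1/8,7/8]$ with $\sum_{n\in\mathbb Z}b_0(s-n/2)=1$, and let $b(t)=b_0(t/T)$. Integration by parts gives
\begin{equation}\label{third}
\int b\,\dot\psi_1=\int b\,Q+O_\prec(|\alpha|^3S^3).
\end{equation}

\emph{Step 2: the terms of $\int bQ$.} Let $f(x)=ix\hat\kappa(ix)/2\pi$, a bounded Lipschitz function. Let $d_{jk}=f(k\omega_j)/(ik)=O(k^{-2})$ for $k\ne0$, and $d_{j0}=0$. On $[0,T]$, up to errors $O(e^{-t/C})$,
\[
W^{(0)}=W_{\rm free}:=\frac1N\sum_{j,k}d_{jk}e^{iky_j^0},\qquad
\psi_p^{(1)}=C_p+\int_0^t\Delta_p(y_p^0)W_{\rm free}\,ds,
\]
with constants $|C_p|\le C|\alpha|$. The kernel $\dot\kappa$ decays exponentially and $b$ vanishes before $T/8$. So we may use these expressions, and $\nu_j^0/\omega_j=(2\pi)^{-1}\sum_ke^{iky_j^0}$, for all real times, at an exponentially small cost.

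Put $J(x)=\int be^{ixt}dt$ and $Y(x)=T(1+T|x|)^{-20}$, so that $|J|+|J'|/T\le CY$. For $\ba\in\mathbb Z^N$, write $\omega_\ba=\sum_ja_j\omega_j$ and $\vartheta_\ba=\sum_ja_j\vartheta_j$. Below, $\ba=n\ee_1+k\ee_j$ with $|n|\le1$, the indices $j$ and $l$ label neurons, $k'\ne0$ and $|m|\le1$. The first two parts of $Q$ give sums of the terms
\begin{gather}
N^{-1}\Delta_{1n}d_{jk}e^{i\vartheta_\ba}J(\omega_\ba),\tag{I}\\
N^{-2}\Gamma_{1n}d_{jk}d_{lk'}e^{i\vartheta_\bc}J(\omega_\bc),\qquad \bc=\ba+k'\ee_l .\tag{II}
\end{gather}
The last two parts are linear in $\psi_p^{(1)}$, with $p=1$ and $p=j$ respectively. Substituting $e^{i\xi t}$ for $\psi_p^{(1)}$ gives the terms $N^{-1}\Delta_{1n}e^{i\vartheta_\ba}F(\omega_\ba+\xi)$, where respectively
\[
F(x)=in\,d_{jk}J(x)\qquad\text{and}\qquad F(x)=f(x-n\omega_1)J(x).
\]
So these parts give sums of the terms
\begin{gather}
N^{-1}C_p\Delta_{1n}e^{i\vartheta_\ba}F(\omega_\ba),\tag{III}\\
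N^{-2}\Delta_{1n}\Delta_{pm}d_{lk'}e^{i\vartheta_\bc}\,\frac{F(\omega_\bc)-F(\omega_\ba)}{i(\omega_\bc-\omega_\ba)},\qquad
\bc=\ba+m\ee_p+k'\ee_l .\tag{IV}
\end{gather}
The quotient is extended by continuity. It is at most $C\rho(\omega_\bc-\omega_\ba)(Y(\omega_\ba)+Y(\omega_\bc))$.

When $\ba=0$ there is a cancellation. Either $n=k=0$ and the first $F$ vanishes, or $j=1$ and $k=-n\neq0$, so that $p=1$ for both choices of $F$. In each case the two choices add up to
\[
\big(f(x-n\omega_1)-f(-n\omega_1)\big)J(x).
\]
Thus, for $\ba=0$, the terms (III) cancel and the combined quotient in (IV) is $O(Y(\omega_\bc))$.

Let $\Theta$ be the sum of the terms (I) with $\ba=0$ and the terms (II) and (IV) with $\bc=0$. It is real and depends only on the currents. We bound all other terms in absolute value, which makes the result uniform in the initial state.

\emph{Step 3: small divisors.} For small $\alpha$, equation (\ref{un}) is a contraction for every choice of currents, and $\partial u_N/\partial\bar\omega_j=O(1/N)$. Given the other currents, the map from any three $\bar\omega_j$ to the corresponding $\omega_j$ is thus $C^1$ close to the identity. So any three of the $\omega_j$ have a bounded joint density on a fixed cube.

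Only boundedly many $k$ can make $\omega_\ba$ small. Hence the event
\[
\mathcal E=\{\,|\omega_\ba|\ge\sqrt S/T\text{ whenever }\ba=n\ee_1+k\ee_j\ne0,\ |n|\le1\,\}
\]
has probability $1-O(S^{-1/2})$. On it, $Y(\omega_\ba)\le S^{-9}\rho(\omega_\ba)$. Lemma~\ref{l1} then gives
\[
\frac1N\sum_{j,n,k:\ \ba\ne0}Y(\omega_\ba)\prec S^{-8},\qquad
\frac1N\sum_{l,k'}|k'|^{-2}\rho(\omega_\bc-\omega_\ba)\prec S .
\]
So the terms (I) and (III) with $\ba\ne0$, and the part of (IV) containing $Y(\omega_\ba)$, total $O_\prec(|\alpha|S^{-7})$. This is $O_\prec(\alpha^2)$.

For the rest, use $\rho(\omega_\bc-\omega_\ba)\le\rho(\omega_\ba)(1+T|\omega_\bc|)$. Let $\varrho_j\ge1/C$ be the maximum of $\rho(\omega_\ba)$ over the $\ba\neq0$ with the given $j$. The remaining terms, including those of type (II) and those with $\ba=0$, total at most $C\alpha^2\Sigma$, where
\[
\Sigma=\frac1{N^2}\sum_{j,l}\varrho_j\sum_{n,m,p,k'}|k'|^{-2}\sum_{k:\ \bc\ne0}T(1+T|\omega_\bc|)^{-19}.
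\]
As $k$ varies, $\bc$ runs through $\bc'+\mathbb Z\ee_j$, where $\bc'$ has no $j$ component. If $\bc'=0$, the inner sum is bounded. Otherwise it is an $\omega_j$-periodic function of $\omega_{\bc'}$ with bounded integral over a period. Its integral over any one frequency that occurs in $\bc'$ is then bounded.

If $l\notin\{1,j\}$, integrate first over $\omega_l$, which does not occur in $\varrho_j$. Then use that the integral of $\varrho_j$ is at most $CL$. For the at most $2N$ other pairs $(j,l)$, use $\varrho_j\le N\sqrt S$ on $\mathcal E$. This gives $\mathbb E[\Sigma1_{\mathcal E}]\le C(L+\sqrt S)$. By Markov's inequality, $\Sigma\le L^2\sqrt S$ with probability tending to one.

For such currents and every initial state, (\ref{third}) becomes
\begin{equation}\label{block}
\int b\,(\dot y_1-\omega_1)=\Theta+O_\prec(\alpha^2\sqrt S+|\alpha|^3S^3)=\Theta+O_\prec(|\alpha|^{9/5}).
\end{equation}

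\emph{Step 4: summing the windows.} Since $W$ and $v$ stay bounded, (\ref{block}) holds with the same $\Theta$ for every translate $b(\cdot-nT/2)$, $n\ge0$. Sum over the $2t/T+O(1)$ translates supported in $[0,t]$. Their sum differs from $1_{[0,t]}$ by a function of bounded variation supported in two intervals of length at most $T$. By the Proposition, this difference contributes $O_\prec(|\alpha|S)$, and also $\Theta\prec|\alpha|S$. With $\Omega=\omega_1+2\Theta/T$, we obtain
\[
y_1(t)-y_1(0)-\Omega t\prec|\alpha|S+|\alpha|^{9/5}\frac tT=|\alpha|^{3/5}+|\alpha|^{11/5}\frac tN .
\]
Equation (\ref{phiy}) transfers this to $\phi_1$. For $t\le N|\alpha|^{-13/6}$, the bound in the theorem is at most $2L^c|\alpha|^{1/30}\le2L^{-c}$.
\end{proof}

\subsection*{Phase Model Example}

The conjecture in~\cite{BC13} follows a discussion of the nonleaky integrator $\dot\theta_j=I+\gamma_ju$, with the same synaptic drive. Its response does not depend on phase, and this allows a short argument that covers all times.

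\begin{theorem}\label{t5}
Fix $I>0$, $\gamma_+<\infty$ and $\gamma_0<2\pi$. Let the gains $\gamma_j\in[0,\gamma_+]$ have average $\bar\gamma\le\gamma_0$, and put $u_N=I/(2\pi-\bar\gamma)$. If the initial phases are independent and uniform, and $|u(0)-u_N|\le LN^{-1/2}$, then
\[
\sup_{t\ge0}\ \mathbb E\max_j|\theta_j(t)-\theta_j(0)-(I+\gamma_ju_N)t|\le CLN^{-1/2},
\]
where $C$ depends only on $I$, $\beta$, $\gamma_+$ and $\gamma_0$.
\end{theorem}

\begin{proof}
The deviation of neuron $j$ is $\gamma_jU(t)$, where $U=\int_0^t(u-u_N)$. Let $M(t)=\av\mathsf s(\theta_j(t)-\pi)$. Integrating the drive equation and counting spikes with the sawtooth gives
\[
\dot U=-\beta(1-\bar\gamma/2\pi)U+u(0)-u_N+\beta(M(t)-M(0)).
\]
Since $|M|\le1/2$, we have $|U|\le C$ for all time. Hence
\[
|M(t)|\le\sup_{|x|\le C}\Big|\av\mathsf s(\xi_j+\gamma_jx)\Big|,\qquad \xi_j=\theta_j(0)-\pi+(I+\gamma_ju_N)t .
\]
For each $t$, the $\xi_j$ are independent and uniform modulo $2\pi$. Apply Hoeffding's inequality on a grid of mesh $1/N$ in $x$. Between grid points, use that $\mathsf s(\xi+\gamma x)+\gamma x/2\pi$ is nondecreasing in $x$. This gives $\mathbb E|M(t)|\le CLN^{-1/2}$ uniformly in $t$. The equation for $U$ gives the same bound for $\mathbb E|U(t)|$.
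\end{proof}

Thus the marginal modes of a given network of this kind keep modulus $1-o(1)$ for all time, and the coupling need not be weak.

\section*{Discussion}

We set out to determine how long a deterministic spiking network follows its system size expansion, and whether finite size stabilizes its asynchronous state. For theta neurons, the linear theory is accurate until a logarithmic factor before time $N$, at every linearly stable coupling. As a statement uniform in the coupling, the resulting diffusion law has the right range up to logarithms. Indeed, take $|\alpha|=L^{-60c}$ and $t=N/|\alpha|$. Diffusion would spread the phase by about $|\alpha|^{1/2}$, whereas Theorem~\ref{t3} confines it to a much smaller interval.

The reason is that the shot noise consists of spectral lines whose spacing is of order $1/N$. Before time $N$, a neuron cannot resolve the lines and responds as it would to true noise. Afterwards, at weak coupling, a typical neuron lies between lines and only shifts its frequency.

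The answer to the conjecture of~\cite{BC13} therefore depends on what is averaged. The average over networks is damped over the time range of Theorem~\ref{t4}, because different networks have slightly different mean drives. This decay reflects uncertainty about the parameters, and it occurs while each network still remembers its phases. A given network is not damped on the predicted time scale for weakly coupled theta neurons, and it is never damped for the nonleaky integrator. Activity equations meant to describe one network for longer than $\sqrt N$ should accordingly be expanded about that network's own mean drive $u_N$.

We have not treated theta neurons at fixed coupling for times of order $N$ and beyond. There the interaction between neighboring lines is comparable to their spacing, and the logarithmic losses in our estimates can no longer be afforded. Theorem~\ref{t3} also does not exclude damping at much later times. Finally, our assumptions leave out neurons at or below threshold, and hence Lorentzian currents. These cases remain open.

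\end{document}
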